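# A SHARP DEGREE BOUND FOR THE RICCATI INEQUALITY IN THE PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan's sufficient condition for the problem of Bolza asks for a solution of a matrix Riccati inequality. We determine how much can be proved with a polynomial solution of large degree $d$. Assume that along the extremal the Hessian of the Hamiltonian is $C^2$ in time and $H_{pp}>0$. Then, up to $o(d^{-2})$ in the endpoints, such a solution exists on an interval of length $T$ exactly when the Jacobi condition holds on that interval prolonged by $\kappa T/d^2$ at each end. The constant $\kappa$ is the same for all such problems in all dimensions, and $18.68<\kappa\le 22$. This gives the exact asymptotic error of the resulting bounds for conjugate points and least eigenvalues. For analytic controllable problems with $H_{pp}\ge0$, we show that the distance by which both ends must retreat from a first pair of conjugate points is still of order $d^{-2}$.

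*Key words and phrases.* Problem of Bolza, Riccati inequality, Jacobi condition, polynomial certificates, entire functions of exponential type.

## 1. Introduction

In the generalized problem of Bolza one minimizes
$$\int_a^b L(t,x(t),\dot x(t))\,dt$$
over arcs in $\mathbf R^n$ with prescribed endpoints. The associated Hamiltonian is $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$.

V. Zeidan [17] proved, under mild regularity hypotheses, that an extremal satisfying the Weierstrass condition is a strong local minimum if some symmetric matrix function $Q$ satisfies
$$\dot Q-QH_{pp}Q+QH_{px}+H_{xp}Q-H_{xx}>0\tag{1.1}$$
along it. When $H$ is $C^2$ and $H_{pp}>0$, the solvability of (1.1) is equivalent to the Jacobi condition [17, Proposition 1]; see also [4, 10]. The practical advantage of an inequality is that it may have very simple solutions. Both examples in [17] are settled by $Q(t)=t$.

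Polynomial solutions of such inequalities are now found by semidefinite programming, as in the work of G. Valmorbida, M. Ahmadi and A. Papachristodoulou [16]. For Sturm–Liouville problems, A. Chernyavsky, J. Bramburger, G. Fantuzzi and D. Goluskin [3] proved that bounds of this type converge to the least eigenvalue as the degree increases. Upper estimates for the error of related hierarchies in optimal control are given in [12, 14], and the static problem in one variable is studied in [11]. To our knowledge, the rate of convergence for (1.1) has not been determined, even for $\dot Q-Q^2>\lambda$.

This paper finds the rate and its leading constant when $H_{pp}>0$ and the coefficients of (1.1) are $C^2$. A polynomial of large degree $d$ that satisfies (1.1) on an interval of length $T$ forces the Jacobi condition to hold for a further distance $(\kappa-o(1))T/d^2$ beyond each endpoint. Conversely, a margin of $(\kappa+o(1))T/d^2$ guarantees that such a polynomial exists (Theorem 1). Hence the least degree that proves optimality up to a distance $\varepsilon$ from the first conjugate point is asymptotic to a multiple of $\varepsilon^{-1/2}$, which we express through $\kappa$ and the Jacobi fields (Theorem 2).

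In §7 we obtain the order $d^{-2}$, without a sharp constant, for analytic controllable problems in which $H_{pp}$ may be singular and both endpoints are moved. The examples of §8 show what fails when positivity or smoothness is weakened.

The constant $\kappa$ is the value of a nonlinear extremal problem for entire functions. We bound it but do not know it in closed form. The passage from polynomials to entire functions of exponential type is the method associated with Bernstein's constant for the approximation of $|x|$ [1, 9]. Our use of positive quadrature formulas follows the classical arguments of Chebyshev and Markov.

## 2. Formulation and main result

Let an extremal be given on an open interval $\Omega$. Write $\alpha,\beta,\gamma$ for the values of $H_{xx},H_{px},H_{pp}$ along it, so that $\alpha$ and $\gamma$ are symmetric. Put
$$R[Q]=\dot Q-Q\gamma Q+Q\beta+\beta^TQ-\alpha .$$
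The Jacobi system is
$$\dot h=\beta h+\gamma p,\qquad \dot p=-\alpha h-\beta^Tp.\tag{2.1}$$
We use the following hypotheses.

(H₁) $\alpha,\beta,\gamma$ are continuous and $\gamma>0$.

(H₂) $\alpha,\beta,\gamma$ are $C^2$ and $\gamma>0$.

(H₃) $\alpha,\beta,\gamma$ are real analytic, $\gamma\ge0$, and no nonzero solution of (2.1) has $h\equiv0$.

DEFINITION. Two distinct points are *conjugate* if some nonzero solution of (2.1) has $h=0$ at both. An interval is *disconjugate* if it contains no conjugate pair. The interval $[a,b]$ is *critical* if $b$ is the first point to the right of $a$ that is conjugate to $a$.

DEFINITION. A *certificate* on a compact interval $J$ is a symmetric $C^1$ matrix function $Q$ with $R[Q]>0$ on $J$. If only $R[Q]\ge0$ is required, $Q$ is a *weak certificate*. It has *degree $d$* if its entries are polynomials of degree at most $d$.

For $J=[a,b]$ set
$$J(\ell,d)=\Big[a-\frac{\ell(b-a)}{d^2},\ b+\frac{\ell(b-a)}{d^2}\Big].$$

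Let $\mathcal E_\sigma$ be the class of real entire functions $f$ such that $r\mapsto f(r^2)$ has exponential type at most $\sigma$ and is bounded on the real axis.

DEFINITION. A *profile* is a function $w\in\mathcal E_2$ with $w>0$ and $w'+w^2\le0$ on $[0,\infty)$.

For a profile, $1/w(s)-s$ is nondecreasing on $[0,\infty)$. We define
$$\ell(w)=\lim_{s\to\infty}\Big(\frac1{w(s)}-s\Big)\in(0,\infty],\qquad \kappa=\inf_w\ell(w).\tag{2.2}$$
In §3 we show that $18.68<\kappa\le22$. The main theorem is proved in §5.

**THEOREM 1.** *Assume* (H₁). *Let $\Omega_0\subset\Omega$ be compact and let $0<\varepsilon<\kappa$. There is $d_0$ such that the following hold for all $d\ge d_0$ and all compact intervals $J\subset\Omega_0$ of length at least $\varepsilon$.*

(i) *If there is a weak certificate of degree $d$ on $J$, then $J(\kappa-\varepsilon,d)$ is disconjugate.*

(ii) *If* (H₂) *holds and $J(\kappa+\varepsilon,d)$ is disconjugate, then there is a certificate of degree $d$ on $J$.*

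*The number $d_0$ can be chosen uniformly when $\alpha$ is replaced by $\alpha+\lambda I$ with $\lambda$ in a bounded set.*

REMARK. Terms of higher order in the state do not avoid (i). Suppose that $H$ is $C^2$ and the extremal is $(0,\hat p)$. Let $S(t,x)$ be a polynomial with $S_x(t,0)=\hat p(t)$ and $S_t+H(t,x,S_x)\le0$ near $x=0$, with equality at $x=0$. Differentiating twice in $x$ shows that $-S_{xx}(t,0)$ is a weak certificate. Thus (i) bounds the degree of $S$ in $t$ from below, whatever its degree in $x$.

## 3. Riccati identities. The constant $\kappa$

In this section (H₁) or (H₃) holds. For $c\in\Omega$, let $(U,V)$ be the matrix solution of (2.1) with $U(c)=0$ and $V(c)=I$. Wherever $U$ is invertible, $P_c=-VU^{-1}$ is symmetric and $R[P_c]=0$. We use two classical facts [5, Chapter 2; 13].

(F₁) The interval $[a,b]$ is disconjugate if and only if no point of $(a,b]$ is conjugate to $a$. Every proper closed subinterval of a critical interval is disconjugate.

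(F₂) If $a<t<b$ and both $[a,t]$ and $[t,b]$ are disconjugate, then $[a,b]$ is disconjugate if and only if $P_a(t)<P_b(t)$.

Given a symmetric $Q$ and a solution $(h,p)$ of (2.1), put $z=p+Qh$ and $\varphi=\langle z,h\rangle$. Differentiation gives
$$\dot z=R[Q]h-(\beta-\gamma Q)^Tz,\qquad \dot\varphi=\langle\gamma z,z\rangle+\langle R[Q]h,h\rangle.\tag{3.1}$$
So $\varphi$ is nondecreasing when $Q$ is a weak certificate on $[a,b]$. Taking solutions with $h(a)=0$ or $h(b)=0$, we obtain
$$P_a(t)\le Q(t)\le P_b(t)\qquad(a<t<b)\tag{3.2}$$
whenever the outer terms are defined.

For any scalar $C^1$ function $\chi$, and with $D=Q_2-Q_1$, expansion gives
$$R[\chi Q_1+(1-\chi)Q_2]=\chi R[Q_1]+(1-\chi)R[Q_2]-\dot\chi D+\chi(1-\chi)D\gamma D.\tag{3.3}$$
We shall use this with $0\le\chi\le1$ to join two certificates, and also with values $\chi>1$ to remove a pole.

Finally, let $P$ be a symmetric solution of $R[P]=0$ on $[0,t_1]$, and put $A=\beta-\gamma P$. Define $\Gamma$ by
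$$\dot\Gamma=A\Gamma+\Gamma A^T+\gamma,\qquad\Gamma(0)=0.\tag{3.4}$$
For solutions of $\dot q=-A^Tq$ we have
$$\langle\Gamma(t)q(t),q(t)\rangle=\int_0^t\langle\gamma q,q\rangle.\tag{3.5}$$
If this vanishes for some $t>0$, then $(0,q)$ solves (2.1) on $[0,t]$, so $q=0$. Hence $\Gamma(t)>0$ for $t>0$. If $\dot Z=-A^TZ$ and $Z(0)=I$, then $(\Gamma Z,\ Z-P\Gamma Z)$ solves (2.1) with initial value $(0,I)$. Therefore
$$P_0=P-\Gamma^{-1}.\tag{3.6}$$

Time reversal, together with a change of sign of $p,\beta,Q$, preserves (2.1) and $R[Q]$ and changes the sign of $\varphi$. An increasing affine change of time multiplies $\alpha,\beta,\gamma$ by a positive constant and preserves degrees.

We also need some approximation theory [2, 8]. For a polynomial $\Pi$ of degree at most $d$, the Bernstein–Walsh inequality gives
$$|\Pi(\zeta)|\le\big(\sqrt{1+|\zeta|}+\sqrt{|\zeta|}\big)^{2d}\max_{[0,1]}|\Pi|\le e^{2d\sqrt{|\zeta|}}\max_{[0,1]}|\Pi|\qquad(\zeta\in\mathbf C).\tag{3.7}$$
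The class $\mathcal E_\sigma$ is invariant under real translations. Each $f\in\mathcal E_\sigma$ satisfies $|f(r^2)|\le Ce^{\sigma|\operatorname{Im}r|}$. By Bernstein's inequality, $f'(s)=O(s^{-1/2})$ as $s\to+\infty$.

**LEMMA 1.** *Let $f\in\mathcal E_\sigma$ and $\theta>\sigma/2$. Then $t\mapsto f(d^2t)$ is approximated in $C^1[0,1]$ by polynomials of degree at most $\theta d$ with error $O(e^{-cd})$, for some $c>0$.*

PROOF. Choose $v>0$ with $\sigma\sinh(v/2)<\theta v$. The function $\psi\mapsto f(d^2\sin^2(\psi/2))$ is even, entire and $2\pi$-periodic. On $|\operatorname{Im}\psi|\le v$ it is bounded by $Ce^{\sigma d\sinh(v/2)}$. Its $k$th Fourier coefficient is therefore at most $Ce^{\sigma d\sinh(v/2)-kv}$ in modulus.

For $t=\sin^2(\psi/2)$ we have $\cos k\psi=T_k(1-2t)$, where $T_k$ is the Chebyshev polynomial. The derivative of this function in $t$ is bounded by $2k^2$. Truncating the Fourier series at $k\le\theta d$ gives the result. Q.E.D.

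**PROPOSITION 1.** *Let $j=3.8317\ldots$ be the first positive zero of the Bessel function $J_1$. Then $4+j^2\le\kappa\le22$.*

PROOF. Under the substitution $y(\tau)=\tau^2w(\tau-\tau_0)-\tau$, with $\tau_0>0$, the inequality $w'+w^2\le0$ becomes
$$-\tau^2y'\ge y^2\qquad(\tau\ge\tau_0).\tag{3.8}$$
The function $w$ is entire exactly when $y$ is entire with $y(0)=0$ and $y'(0)=-1$. For a profile with $\ell(w)<\infty$ we have $y(\infty)=\tau_0-\ell(w)$, and so $y\in\mathcal E_2$.

*Lower bound.* The $N$-point Radau formula
$$\int_0^1\Pi=N^{-2}\Pi(0)+\sum_{i=1}^{N-1}\mu_i\Pi(t_i)$$
has positive weights and is exact in degree $2N-2$ [6]. Its nodes $t_i\in(0,1)$ are the zeros of the Jacobi polynomial $P^{(0,1)}_{N-1}(2t-1)$. The least of them satisfies $N^2t_1\to j^2/4$ [15, §8.1].

Fix a profile with $\ell(w)<\infty$, a number $\theta>1$, and $0<\tau_0<j^2/\theta^2$. Take $N=\lceil\theta d/2\rceil+1$. For large $d$ we have $d^2t_i\ge\tau_0$, so $y'(d^2t_i)\le0$. Lemma 1 now gives
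$$y(d^2)=\int_0^1d^2y'(d^2t)\,dt\le-\frac{d^2}{N^2}+o(1).$$
Hence $\ell(w)\ge\tau_0+4/\theta^2$. Let $\tau_0\uparrow j^2/\theta^2$ and then $\theta\downarrow1$.

*Upper bound.* Take $\tau_0=16$ and
$$y(\tau)=-6+\int_0^2f(u)\cos(u\sqrt\tau)\,du,\qquad f(u)=\tfrac1{32}(2-u)^2(216-596u+385u^2).$$
Since $\int_0^2f=6$ and $\int_0^2u^2f=2$, we have $y(0)=0$ and $y'(0)=-1$. Also $y\in\mathcal E_2$ and $y(\infty)=-6$. Put $r=\sqrt\tau$ and $q=1/\tau$. Integration by parts and differentiation give the following formulas, in which all decimals are exact:
$$y=-6+101.5q-400.5q^2-q^{3/2}(35.25-288.75q)\sin2r-177q^2\cos2r,$$
$$-\tau^2y'=101.5-801q+(35.25-642.75q)\cos2r-q^{1/2}(229.875-721.875q)\sin2r.$$
The squared amplitudes of the two oscillating parts are $q^2M_1(q)$ and $M_2(q)$, where
$$M_1=q\big[(35.25-288.75q)^2+177^2q\big],\qquad M_2=(35.25-642.75q)^2+q(229.875-721.875q)^2.$$
When expanded, both polynomials have nonnegative coefficients. Moreover $M_1(1/16)<141<12^2$ and $M_2(1/16)<2158<46.5^2$. The nonoscillating part of $y$ is negative for $0\le q\le1/16$. Hence, for $\tau\ge16$,
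$$|y|\le B(q):=6-89.5q+400.5q^2,\qquad-\tau^2y'\ge55-801q.$$
The function $B$ is positive and convex on $[0,1/16]$, so $B^2$ is convex there. At the endpoints, $B(0)^2=36<55$ and $B(1/16)^2<4<55-801/16$. This proves (3.8).

Since $|y|\le6<\tau$, the corresponding $w$ is positive. It is a profile with $\ell(w)=16+6=22$. Q.E.D.

## 4. Polynomial certificates near an endpoint

The next lemma is the source of the lower bound.

**LEMMA 2.** *Let $d\to\infty$ along a sequence. Let the coefficients depend on $d$, be continuous, and converge uniformly near $[0,1]$ to coefficients satisfying* (H₁). *Let $Q_d$ be weak certificates of degree $d$ on $[0,1]$. Fix $0\le\ell<\kappa$. Let $(h_d,p_d)$ be solutions of* (2.1) *with $h_d(c_d)=0$ and $|p_d(c_d)|=1$, where $-\ell/d^2\le c_d\le0$. Then $\varphi_d=\langle p_d+Q_dh_d,h_d\rangle$ satisfies*
$$\liminf d^2\varphi_d(t)>0\qquad\text{for each }t\in(0,1].$$

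PROOF. We may pass to a subsequence realizing the lower limit, and then to further subsequences.

Put $\delta=d^{-2}$. The solution defining $P_c$ satisfies $U(t)=(t-c)(\gamma(c)+o(1))$ and $V(t)=I+o(1)$ as $t\to c$, uniformly in $c$ and $d$. Applying (3.2) on $[t-\delta,t+\delta]$ gives $|Q_d|\le Cd^2$ on $[\delta,1-\delta]$.

Set $W_d(s)=-d^{-2}Q_d(s/d^2)$. Then $|W_d|\le C$ on $[1,d^2-1]$, and (3.7) gives
$$|W_d(s)|\le C\exp\Big(2\sqrt{|s-1|/(1-2\delta)}\Big)\qquad(s\in\mathbf C).$$
A subsequence therefore converges locally uniformly to a symmetric matrix function $W$ with entries in $\mathcal E_2$. Let $\gamma_0$ be the limiting value of $\gamma(0)$. Dividing $R[Q_d]\ge0$ by $d^4$, we obtain $W'+W\gamma_0W\le0$ on $[0,\infty)$.

We may assume that $p_d(c_d)\to q$ and $-d^2c_d\to\eta\in[0,\ell]$. Put
$$E=\langle\gamma_0q,q\rangle>0,\qquad\xi=\gamma_0q,\qquad w=\langle W\xi,\xi\rangle/E.$$
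By the Cauchy–Schwarz inequality, $w^2\le\langle\gamma_0W\xi,W\xi\rangle/E\le-w'$ on $[0,\infty)$.

For fixed $s>0$ we have $d^2h_d(s/d^2)\to(s+\eta)\xi$ and $p_d(s/d^2)\to q$. Hence
$$d^2\varphi_d(s/d^2)\longrightarrow E\,(s+\eta)\big(1-(s+\eta)w(s)\big).$$
This limit is positive for some $s>0$. That is clear if $w(s)\le0$ for some $s>0$. Otherwise $w$ is a profile, and $1/w(s)-s\to\ell(w)\ge\kappa>\eta$. Since $\varphi_d$ is nondecreasing on $[0,1]$, the lemma follows. Q.E.D.

## 5. Proof of Theorem 1

For each part, suppose that it fails along a sequence $d\to\infty$. We may assume that the corresponding intervals $J$ and parameters $\lambda$ converge. Below, $c$ and $C$ denote positive constants independent of $d$.

*Part* (i). Normalize $J$ to $[0,1]$. The coefficients then converge uniformly near $[0,1]$. Put $\ell=\kappa-\varepsilon$. By (F₁), a nonzero solution has $h=0$ at $-\ell/d^2$ and at a later point $b'\le1+\ell/d^2$. Short intervals are disconjugate uniformly in $d$, so $b'\ge c$ for large $d$.

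If $b'\le1$, then Lemma 2 and monotonicity give $\varphi(b')>0$, although $h(b')=0$. If $b'>1$, then Lemma 2 gives $\varphi(1/2)>0$, while its time reversal gives $\varphi(1/2)<0$. Both cases are impossible.

*Part* (ii). Normalize $J(\kappa+\varepsilon/2,d)$ to $[0,1]$. Then $J=[\delta,1-\delta]$ with $d^2\delta\to\kappa+\varepsilon/2$, and $[-\varepsilon/(3d^2),1]$ is disconjugate for large $d$. The coefficients converge in $C^2$ near $[0,1]$.

The limiting second variation is nonnegative on $[0,1]$. By Jacobi's necessary condition, every proper closed subinterval of $[0,1]$ is disconjugate for the limiting system. We now construct a certificate of degree $d$ on $J$ for all large $d$, which gives the contradiction.

*Step 1. The pole at $0$.* On $[0,2/3]$ take $P=P_{3/4}$ in (3.4). Then $P$ and $\Gamma$ converge in $C^3$. Consequently both
$$\Gamma/t=\int_0^1\dot\Gamma(ut)\,du\qquad\text{and}\qquad t(\Gamma/t)^{\cdot}=\dot\Gamma-\Gamma/t$$
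converge in $C^2$. The limit of $\Gamma/t$ is positive definite on $[0,2/3]$.

Put $G=t\Gamma^{-1}$. Then $G$ and $t\dot G$ converge in $C^2$, and $G(0)=\gamma(0)^{-1}$. With (3.6), we obtain for some constant $C_0$
$$P-P_0=G/t,\qquad cI\le G\le CI,\qquad G\gamma G\le(1+C_0t)G.\tag{5.1}$$

*Step 2. Removal of the pole.* Choose a profile $w$ and $0<\theta<1$ with $\ell(w)/\theta^2<\kappa+\varepsilon/2$. Set
$$u(s)=\theta^2w(\theta^2s-\ell(w)),\qquad v(t)=d^2u(d^2t).$$
Both $u$ and $s^2u-s$ belong to $\mathcal E_{2\theta}$, so $u'(s)=O(s^{-2})$ as $s\to+\infty$. Also $1/w(s)\le s+\ell(w)$ for $s\ge0$. Hence, for large $d$ and $\delta\le t\le1$,
$$\dot v+v^2\le0,\qquad1\le tv\le M,\qquad|\dot v|\le C/t^2,\tag{5.2}$$
with $M$ independent of $d$.

Let $K=C_0M$ and $m=1+e^{-Kt}(tv-1)$. Then $1\le m\le tv$. Since $t(tv)^{\cdot}\le-tv(tv-1)$, we get
$$t\dot m\le-(tv+Kt)(m-1)\le-(1+C_0t)\,m(m-1).\tag{5.3}$$
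For a number $0<\eta<1/2$ to be chosen, define
$$Q^-=P-(1-\eta)\,m\,G/t .$$
Apply (3.3) with $Q_1=P_0$, $Q_2=P$ and $\chi=(1-\eta)m$. By (5.1) and (5.3),
$$R[Q^-]=\frac{1-\eta}{t^2}\Big(-t\dot m\,G-m(m-1)G\gamma G+\eta m^2G\gamma G\Big)\ge\frac{c\eta}{t^2}I$$
on $[\delta,2/3]$. Since $m\ge1$, we also have $Q^-\le P_0+C\eta I$ on $[1/3,2/3]$.

Time reversal provides $Q^+$ on $[1/3,1-\delta]$ with $R[Q^+]\ge c\eta(1-t)^{-2}I$, and with $Q^+\ge P_1-C\eta I$ on $[1/3,2/3]$.

*Step 3. Joining the two pieces.* We first record how $P_a(t)$ depends on $a$, and on $\lambda$ when $\alpha$ is replaced by $\alpha+\lambda I$. Let $(h,p)$ be the solution with $h(a)=0$ and $h(t)=\xi$. Then
$$\langle\partial_aP_a(t)\xi,\xi\rangle=-\langle\gamma(a)p(a),p(a)\rangle,\qquad\langle\partial_\lambda P_a(t)\xi,\xi\rangle=\int_a^t|h|^2.\tag{5.4}$$
To see this, let $(h_1,p_1)$ be the derivative of $(h,p)$ in the parameter, with $\xi$ fixed. The Wronskian $\langle h,p_1\rangle-\langle p,h_1\rangle$ equals $-\langle\partial P_a(t)\xi,\xi\rangle$ at $t$. For the parameter $a$ it is constant, and $h_1(a)=-\gamma(a)p(a)$. For the parameter $\lambda$ it vanishes at $a$ and has derivative $-|h|^2$. This proves (5.4).

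Since $|\xi|\le C|p(a)|$, the first formula and (F₂) give
$$P_0+cd^{-2}I\le P_{-\varepsilon/(3d^2)}<P_1\qquad\text{on }[1/3,2/3].$$
Take $\eta=c_1d^{-2}$ with $c_1>0$ small. Then $Q^-\le Q^+$ on $[1/3,2/3]$.

Fix a smooth nonincreasing $\chi$ equal to $1$ for $t\le2/5$ and to $0$ for $t\ge3/5$. Put $Q=\chi Q^-+(1-\chi)Q^+$ and $\rho=t(1-t)$. By (3.3),
$$R[Q]\ge cd^{-2}\rho^{-2}I,\qquad|Q|\le C/\rho\qquad\text{on }J.\tag{5.5}$$

*Step 4. Passage to polynomials.* We have $m/t=(1-e^{-Kt})/t+e^{-Kt}v$. Hence $\chi Q^-=F_0+F_1v$, where $F_0,F_1$ are symmetric and, by Step 1, the functions $(tF_i)^{\cdot}$ converge in $C^2[0,1]$.

Fix $\theta'\in(\theta,1)$. By Jackson's theorem [8] and the equicontinuity of the second derivatives, there are symmetric polynomials $B_i$ of degree at most $(1-\theta')d$ with
$$\max_{[0,1]}|B_i-(tF_i)^{\cdot}|=o(d^{-2}).$$
The polynomials $\tilde F_i=t^{-1}\int_0^tB_i$ then satisfy, uniformly,
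$$|\tilde F_i-F_i|+t\,|(\tilde F_i-F_i)^{\cdot}|=o(d^{-2}).$$
By Lemma 1, $v$ is exponentially close in $C^1[0,1]$ to a polynomial $\tilde v$ of degree at most $\theta'd$.

Replace $\chi Q^-$ by $\tilde F_0+\tilde F_1\tilde v$, and treat $(1-\chi)Q^+$ in the same way at the other end. The sum $\tilde Q$ has degree $d$. By (5.2), on $J$,
$$|\tilde Q-Q|=o(d^{-2})\rho^{-1},\qquad|(\tilde Q-Q)^{\cdot}|=o(d^{-2})\rho^{-2}.$$
Hence $|R[\tilde Q]-R[Q]|=o(d^{-2})\rho^{-2}$. By (5.5), $\tilde Q$ is a certificate on $J$ for large $d$. Q.E.D.

## 6. Conjugate points and least eigenvalues

For a critical interval $[a,b]\subset\Omega$, let $\mathcal J$ be the set of nonzero solutions of (2.1) with $h(a)=h(b)=0$. For such a solution write $E_t=\langle\gamma(t)p(t),p(t)\rangle$. Let $b_d$ be the supremum of those $b'$ for which a certificate of degree $d$ exists on $[a,b']$.

For an arbitrary $[a,b]\subset\Omega$, and under (H₁), put
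$$\lambda_*=\min_{h(a)=h(b)=0}\frac{\int_a^b\big(\langle\gamma^{-1}(\dot h-\beta h),\dot h-\beta h\rangle-\langle\alpha h,h\rangle\big)}{\int_a^b|h|^2}.$$
The interval is critical when $\alpha$ is replaced by $\alpha+\lambda_*I$. Let $\lambda_d$ be the supremum of those $\lambda$ for which $R[Q]>\lambda I$ on $[a,b]$ for some symmetric $Q$ of degree $d$.

**THEOREM 2.** *Assume* (H₂).

(a) *If $[a,b]$ is critical, then*
$$\lim_{d\to\infty}d^2(b-b_d)=\Theta:=\kappa(b-a)\max_{\mathcal J}\frac{E_a+E_b}{E_b}.$$
*Consequently the least degree of a certificate on $[a,b-\varepsilon]$ is asymptotic to $\sqrt{\Theta/\varepsilon}$ as $\varepsilon\downarrow0$.*

(b) *For any $[a,b]\subset\Omega$, with $\mathcal J$ formed for $\alpha+\lambda_*I$,*
$$\lim_{d\to\infty}d^2(\lambda_*-\lambda_d)=\kappa(b-a)\max_{\mathcal J}\frac{E_a+E_b}{\int_a^b|h|^2}.$$

PROOF. In (b) we may assume $\lambda_*=0$, so $[a,b]$ is critical in both parts. At its midpoint $t_0$, the matrix $P_b(t_0)-P_a(t_0)$ is nonnegative by (F₂) and continuity. Its nonzero null vectors are the values $h(t_0)$ of the solutions in $\mathcal J$.

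Replace $[a,b]$ by $[a-xd^{-2},\,b+yd^{-2}]$ and $\alpha$ by $\alpha-\mu d^{-2}I$. The matrix changes by $O(d^{-2})$. By (5.4), its quadratic form at $h(t_0)$ becomes
$$d^{-2}\Big(\mu\int_a^b|h|^2-xE_a-yE_b\Big)+o(d^{-2}).$$
By (F₂), the new interval is disconjugate for large $d$ if the bracket is positive on all of $\mathcal J$. It is not disconjugate if the bracket is negative somewhere on $\mathcal J$. Changes of size $o(1)$ in $x$ and $y$ do not affect these conclusions.

For (a), take $J=[a,b-sd^{-2}]$. The interval $J(\ell,d)$ corresponds to $x=\ell(b-a)+o(1)$, $y=x-s$ and $\mu=0$. Apply Theorem 1 with $\ell=\kappa\pm\varepsilon$ and $\varepsilon$ small. For large $d$, a certificate of degree $d$ exists on $J$ if $s>\Theta$, and none exists if $s<\Theta$.

For (b), take $J=[a,b]$ and $x=y=\ell(b-a)$, and argue in the same way with $\mu$ in place of $s$. Q.E.D.

REMARK. By a Schur complement, $R[Q]>\lambda I$ is a matrix inequality that is affine in $(Q,\lambda)$. If the coefficients are polynomials, the matrix Markov–Lukács theorem [7] converts it without loss into a semidefinite program. Part (b) therefore gives the exact asymptotic error of these programs.

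## 7. Application to control problems

For control systems such as those of [17, §7], $H_{pp}$ is usually singular. Hypothesis (H₃) allows this, provided the coefficients are analytic and the linearized system is controllable.

**THEOREM 3.** *Assume* (H₃), *and let $[a,b]\subset\Omega$ be critical. Let $\delta_d$ be the infimum of those $\delta\in(0,(b-a)/2)$ for which a certificate of degree $d$ exists on $[a+\delta,b-\delta]$. There is a constant $C$, depending on the problem, such that for all large $d$*
$$(b-a)\,d^{-2}\le\delta_d\le Cd^{-2}.$$
*If the coefficients are constant, then $b-b_d=2\delta_d$ has the same order.*

PROOF. The last assertion follows by translation. Normalize $[a,b]$ to $[0,1]$.

*Upper bound.* On $[0,2/3]$ take $P=P_{3/4}$ and $\Gamma$ as in (3.4). Since $\Gamma$ is analytic and is invertible for $t>0$, the matrix $t^M\Gamma^{-1}$ is analytic for some integer $M\ge1$. We claim that for some integer $K\ge1$,
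$$t\gamma(t)\le K\Gamma(t)\qquad(0<t\le2/3).\tag{7.1}$$

The integrands in (3.5) span a finite-dimensional space of analytic functions. Choose a basis of this space with distinct orders of vanishing at $0$. Rescale $[0,t]$ to $[0,1]$ and normalize. As $t\to0$, the basis converges uniformly to distinct monomials. Equivalence of norms therefore gives $t|g(t)|\le K\int_0^t|g|$ for every $g$ in the space, uniformly for small $t$. Compactness covers the remaining $t$, and (7.1) follows. Choose $K$ and $M$ to serve for the time-reversed system as well.

Let $w$ be a profile with $\ell(w)<\infty$. Put $N=2K+2$ and $k=2(M+N+2)$, and define
$$m(s)=1+w(s)^N-\Pi(s)\big(\sin\sqrt s/\sqrt s\big)^k.$$
Here $\Pi$ is the polynomial of degree less than $M$ that makes $m$ vanish to order at least $M$ at $0$. The last term and its derivative are $O(s^{-N-3})$ as $s\to+\infty$. Also $sw\to1$ and $(w^N)'\le-Nw^{N+1}$. Hence, for $s$ beyond some $s_0$,
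$$cs^{-N}\le m-1\le1,\qquad sm'\le-(2K+1)(m-1).$$
A dilation of $s$ changes only $c$ and $s_0$, so we may assume $m\in\mathcal E_1$.

Set $Q^-=P-m(d^2t)\Gamma^{-1}$. By (3.3), (3.6) and (7.1), on $[s_0/d^2,2/3]$ we have $Q^-\le P_0$ and
$$R[Q^-]\ge t^{-1}\big(m(d^2t)-1\big)\Gamma^{-1}\ge cd^{-2N}I.$$
Construct $Q^+\ge P_1$ by time reversal. By (F₂) and continuity, $P_0\le P_1$. Joining the pieces as in Step 3 of §5 gives $Q$ with $R[Q]\ge cd^{-2N}I$ on $[s_0/d^2,\,1-s_0/d^2]$.

This function has the form $F_0+F_1v(t)+F_2v(1-t)$, where the $F_i$ are smooth and independent of $d$, and $v(t)=m(d^2t)/t^M$. Since $m(s)/s^M\in\mathcal E_1$, Lemma 1 approximates $v$ in degree $2d/3$ with exponentially small $C^1$ error. Jackson's theorem approximates the $F_i$ in degree $d/3$ with $C^1$ error smaller than every power of $1/d$. The $C^1$ norm of $v$ grows at most like a power of $d$. The resulting polynomial is therefore a certificate on the same interval for large $d$.

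*Lower bound.* Suppose that for infinitely many $d$ there is a certificate $Q$ of degree $d$ on $J=[d^{-2},1-d^{-2}]$. For each small $\varepsilon>0$, (3.2) bounds $Q$ on $[2\varepsilon,1-2\varepsilon]$ between $P_\varepsilon$ and $P_{1-\varepsilon}$ once $d$ is large. By (3.7) and Markov's inequality, $\|Q\|_{C^1[0,1]}\le e^{o(d)}$. Call a quantity *negligible* if it is $O(e^{-cd})$ for some $c>0$.

Fix a nonzero solution with $h(0)=h(1)=0$, and form $z$ and $\varphi$ as in (3.1). The analytic functions $h,p$ are approximated in $C^1$ by polynomials of degree at most $d/20$ with negligible error. Thus $\dot\varphi$ differs negligibly on $[0,1]$ from a polynomial $\psi$ of degree less than $\nu=\lceil1.1d\rceil$.

Consider the $\nu$-point Gauss formula on $[0,1]$, with nodes $t_i$ and weights $\mu_i>0$. The nodes are symmetric about $1/2$, and $\nu^2t_1\to j_0^2/4>1.44$, where $j_0$ is the first positive zero of $J_0$ [15, §8.1]. So all nodes lie in $J$ for large $d$.

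We have $\dot\varphi\ge0$ on $J$ and $\int_0^1\dot\varphi=0$. It follows that $\sum\mu_i|\psi(t_i)|$ is negligible. Since $\max|\psi|\le e^{o(d)}$, so is $\int_0^1\psi^2=\sum\mu_i\psi(t_i)^2$. The inequality $\|\psi\|_\infty\le\nu\|\psi\|_2$ now shows that $\dot\varphi$ is uniformly negligible.

On $J$ the matrices $\gamma$ and $R[Q]$ are nonnegative and have norms at most $e^{o(d)}$. By (3.1), $\gamma z$ and $R[Q]h$ are negligible there, and hence so is $\dot z+\beta^Tz$. Thus $z$ differs negligibly on $J$ from a solution of $\dot q=-\beta^Tq$ for which $\gamma q$ is negligible. By (H₃), $\max_{[1/3,2/3]}|\gamma q|$ is a norm on the space of these solutions. Therefore $z$ is negligible on $J$.

On $[0,1]$, the function $z$ differs negligibly from a polynomial of degree at most $2d$. By (3.7), $z(0)$ is negligible too. But $z(0)=p(0)$ is a fixed nonzero vector, which is a contradiction. Q.E.D.

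## 8. Examples

The first example evaluates Theorem 2 in the simplest case. The other two test its hypotheses.

EXAMPLE 1. On $[0,1]$ take $n=1$, $\alpha=\beta=0$ and $\gamma=1$. A solution of $\dot Q-Q^2>\lambda$ proves the Poincaré inequality $\int\dot h^2\ge\lambda\int h^2$ for $h(0)=h(1)=0$. Here $\lambda_*=\pi^2$, with eigenfunction $\sin\pi t$. Theorem 2(b) gives
$$\lambda_d=\pi^2\Big(1-\frac{4\kappa}{d^2}+o(d^{-2})\Big),\qquad74<4\kappa\le88.$$

EXAMPLE 2. Under (H₃), convergence with one endpoint fixed can be slower than any prescribed power of $1/d$. Let $k\ge1$ be an integer, and put
$$\vartheta(t)=1-(1-t)^{2k+1},\qquad\gamma=\dot\vartheta,\qquad\alpha=\pi^2\gamma,\qquad\beta=0.$$
These coefficients arise from minimizing $\frac12\int(u^2-\pi^2\gamma x^2)\,dt$ subject to $\dot x=\sqrt{2k+1}\,(1-t)^ku$. The interval $[0,1]$ is critical, with
$$h=\sin\pi\vartheta,\qquad p=\pi\cos\pi\vartheta,\qquad P_c(t)=-\pi\cot\pi\big(\vartheta(t)-\vartheta(c)\big).$$

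Let $Q$ be a certificate of large degree $d$ on $[0,1-\varepsilon]$, where $0<\varepsilon<1/4$. Lemma 2, applied on $[0,1/2]$, gives $\varphi(1/2)\ge cd^{-2}$. The constant does not depend on $Q$, since the lemma holds for every sequence of certificates.

At $t=1-2\varepsilon$ we have $h=O(\varepsilon^{2k+1})$ and $P_{1-\varepsilon}=O(\varepsilon^{-2k-1})$. By (3.2), $\varphi(1-2\varepsilon)\le C\varepsilon^{2k+1}$. Since $\varphi$ is nondecreasing,
$$1-b_d\ge c\,d^{-2/(2k+1)}.$$
So Theorem 2(a) needs $\gamma>0$, and in Theorem 3 both endpoints must in general be moved.

EXAMPLE 3. In Theorem 2(b), the class $C^2$ cannot be replaced by the Hölder class $C^{1,\sigma}$ for any $\sigma<1$. On $[-1,1]$ take $\beta=0$, $\gamma=1$ and
$$\alpha(t)=(1-t^2)\sum_{k\ge5}k\,4^{-k}\,T_{2^k}(t).$$
The first two derivatives of $(1-t^2)T_N$ are $O(N)$ and $O(N^2)$. Hence $\alpha$, continued affinely beyond $\pm1$, is $C^{1,\sigma}$ for every $\sigma<1$.

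Suppose that $Q$ has degree $d$ and $Z=R[Q]-\lambda>0$. Let $h$ be the positive first eigenfunction, with $\int h^2=1$. Then $h\ge c(1-t^2)$. Integrating (3.1) for the coefficient $\alpha+\lambda_*$ gives $\int Zh^2\le\lambda_*-\lambda$.

Let $N=2^k$ be the least power of two with $k\ge5$ and $N>2d+6$. Put $g=(1-t^2)^{5/2}T_N$. The function $Z+\alpha$ is a polynomial of degree at most $2d$. The substitution $t=\cos\psi$ therefore gives
$$\int_{-1}^1(Z+\alpha)g=0,\qquad\int_{-1}^1\alpha g=\frac{35\pi}{256}\,k\,4^{-k}.$$
Since $|g|\le Ch^2$, we obtain $k4^{-k}\le C(\lambda_*-\lambda)$. Thus, for large $d$,
$$\lambda_*-\lambda_d\ge c\,d^{-2}\log d.$$

## REFERENCES

1. S. N. Bernstein, *Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés*, Acta Math. **37** (1914), 1–57.
2. R. P. Boas, *Entire functions*, Academic Press, New York, 1954.
3. A. Chernyavsky, J. J. Bramburger, G. Fantuzzi and D. Goluskin, *Convex relaxations of integral variational problems: pointwise dual relaxation and sum-of-squares optimization*, SIAM J. Optim. **33** (2023), 481–512.
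4. F. H. Clarke and V. Zeidan, *Sufficiency and the Jacobi condition in the calculus of variations*, Canad. J. Math. **38** (1986), 1199–1209.
5. W. A. Coppel, *Disconjugacy*, Lecture Notes in Math., vol. 220, Springer, Berlin, 1971.
6. P. J. Davis and P. Rabinowitz, *Methods of numerical integration*, 2nd ed., Academic Press, Orlando, 1984.
7. H. Dette and W. J. Studden, *Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$*, Linear Algebra Appl. **345** (2002), 169–193.
8. R. A. DeVore and G. G. Lorentz, *Constructive approximation*, Springer, Berlin, 1993.
9. M. I. Ganzburg, *Limit theorems of polynomial approximation with exponential weights*, Mem. Amer. Math. Soc. **192** (2008), no. 897.
10. W. W. Hager, *Second-order sufficient optimality conditions in the calculus of variations*, arXiv:2412.17166.
11. D. Henrion and M. Safey El Din, *Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization*, arXiv:2609.20544.
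12. M. Korda, D. Henrion and C. N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett. **100** (2017), 1–5.
13. W. T. Reid, *Riccati differential equations*, Academic Press, New York, 1972.
14. C. Schlosser, M. Tacchi-Bénard and A. Lazarev, *Convergence rates for the moment-SoS hierarchy*, arXiv:2402.00436.
15. G. Szegő, *Orthogonal polynomials*, 4th ed., Amer. Math. Soc., Providence, R.I., 1975.
16. G. Valmorbida, M. Ahmadi and A. Papachristodoulou, *Stability analysis for a class of partial differential equations via semidefinite programming*, IEEE Trans. Automat. Control **61** (2016), 1649–1654.
17. V. Zeidan, *Sufficient conditions for the generalized problem of Bolza*, Trans. Amer. Math. Soc. **275** (1983), 561–586.
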